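# Sharp Limits on Horizon-Free Statistical Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who tests the same firm repeatedly can use future access to deter weak submissions, but rarely knows when the firm will leave. We study the sequential testing game of Anonymous (2026) with an informed agent, free submission, no discounting and a strictly concave power curve. We consider protocols that, like that paper's alternating policy, do not depend on the horizon. For every such protocol, we bound the true approvals at horizon $T$ by the false approvals at horizons $1,\dots,T$. The bound is sharp in two settings. First, when effort is cheap and false approvals become very costly, it gives the exact largest improvement on the constant threshold among protocols that are never worse than it. We treat the $z$-test and power curves with tail index $L\in(1,\infty)$, where the improvement factor grows as $((L-1)T)^{1/(L-1)}$. Second, for small positive effort costs and small lifetime budgets of false approvals, it gives the exact long-run rate of true approvals. As the budget shrinks, this rate tends to the ratio of effort cost to reward, whereas with free effort it tends to zero.

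## 1. Introduction

A significance threshold is also an offer. It tells a drugmaker how often an ineffective compound will be approved, and it tells an author how often a weak paper will be accepted. If trying is free, both will try. A principal who meets the same agent many times has a remedy, even if she never learns which approvals were mistakes: she can respond to a failed test by withholding later tests.

The remedy needs a future. A firm about to close, or a researcher about to leave the field, has nothing to lose, and usually knows this before the principal does. Any generous threshold offered to an agent who is staying can be taken by one who is leaving.

Anonymous (2026) gives a simple alternating policy that improves on the best constant threshold when false approvals are costly, effort is cheap, and the tail index
$$L=\lim_{x\to0^+}\frac{F(x)}{xf(x)}$$
of the power curve $F$, with density $f$, is below 2. That policy does not use the horizon. One rule ties with the constant threshold in a one-round game and beats it in longer games. We ask how much a rule of this kind can achieve.

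Our main tool is an inequality for all horizon-free protocols (Theorem 3.1). With free effort, it says that a protocol whose *lifetime* false approvals are those of one level-$x$ test has at most the *per-round* power of a level-$x$ test. Dynamic incentives can remove the need for a multiplicity correction, and can do no more. We match the inequality with two constructions.

The first concerns *safe* protocols, which are never worse than the constant threshold at any horizon. Suppose the effort cost is at most the per-round value of that threshold, in the units of Section 2. Theorem 4.2 gives nonasymptotic upper and lower bounds on the best safe gain. They meet as the cost of a false approval grows, both for $1<L<\infty$ and for the $z$-test. For $L=2$, for example, the best improvement factor tends to exactly $1+(T-1)^2/T$.

The second concerns a lifetime budget of false approvals. When the effort cost is zero or small, Theorem 5.1 determines the best long-run rate of true approvals up to an additive error proportional to the budget. For positive effort cost and small budgets there is no error. Costly effort turns out to help the principal: a private horizon limits the agent's *rent*, and approvals that only reimburse effort create no rent.

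### 1.1. Prior work

Tetenov (2016) and Bates et al. (2024) deter null submissions through the cost of entry. Chugg et al. (2026) allow the agent to stop strategically while evidence about one fixed type accumulates. The closest work is Anonymous (2026), from which we take the model and the idea of timeouts. It exhibits an improvement but gives no upper bound on the possible improvement. Azrieli (2024) studies temporary exclusion in repeated contests. The penalty $\alpha/(1-\alpha)$ that deters a null submission below is the charge used in $\alpha$-investing (Foster & Stine, 2008).

Mechanisms without money often pay agents in future allocations (Guo & Hörner, 2020; Blanchard & Jaillet, 2024). In those models the horizon or discount factor is known. Private departure times appear in auctions with payments (Pai & Vohra, 2013; Mierendorff, 2016). It is also well known that hidden motives can force a relationship to start small (Ghosh & Ray, 1996; Watson, 1999). Theorem 4.2 gives the exact speed of this effect for statistical testing.

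Our second construction combines three classical devices: deferred compensation as a bond (Becker & Stigler, 1974; Lazear, 1979), statistical review (Radner, 1985), and promised utility (Spear & Srivastava, 1987). To our knowledge, the inequality and its sharpness are new.

## 2. Principal-agent testing with a private horizon

We work in the special case analyzed in Section 3 of Anonymous (2026). Round $t$ proceeds as follows.

- The principal announces a threshold $\alpha_t\in[0,1]$.
- The agent privately works, at cost $\rho$, or shirks. Work produces a *good* project with probability $s\in(0,1)$. In every other case the project is *null*. The agent sees which it has.
- The agent opts in or out, at no cost. Opting in produces a public $p$-value, which is uniform for a null project and has distribution function $F$ for a good one. The project is approved if $p_t\le\alpha_t$, and the agent then receives 1. Otherwise it is denied.

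Throughout, $0\le\rho<s$. The function $F$ is continuous and strictly concave on $[0,1]$, with $F(0)=0$, $F(1)=1$ and a continuous density $f$ on $(0,1)$. We set $F(x)=1$ for $x>1$.

A protocol chooses $\alpha_t$ from past opt-in decisions, past $p$-values and public coin flips. It is *horizon-free* if it does not depend on the number of rounds $T$. The agent knows $T$. Opting in at level zero is a free public message, so horizon-free protocols include menus from which the agent selects by reporting $T$.

### 2.1. Utilities

Fix a horizon-free protocol and, for each $T$, a best response $\sigma_T$. Let $G_T$, $B_T$ and $W_T$ be the expected numbers of true approvals, false approvals and worked rounds under $\sigma_T$. The agent and principal receive
$$U_T=G_T+B_T-\rho W_T,\qquad V_T=G_T-\eta B_T .$$
Our upper bounds hold for any choice of best responses, and our constructions work for all choices. Tie-breaking therefore plays no role.

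Define
$$n(x)=sF(x)-\rho,\qquad u(x)=n(x)+(1-s)x .$$
These are a working agent's one-round payoffs at level $x$ from submitting only good projects and from submitting everything.

Let $h$ be the least concave majorant of $\max\{n,0\}$ on $[0,\infty)$, and let $H=\rho+h$. For $\rho>0$, let $a_\rho$ maximize $n(x)/x$ on $(0,1]$, and set $a_0=0$. Then $h$ is nondecreasing, and
$$H(x)=\begin{cases}\rho+x\,n(a_\rho)/a_\rho,& x<a_\rho,\\ sF(x),&x\ge a_\rho.\end{cases}$$
Thus $H$ is the scaled power curve with its initial part replaced by a tangent from $(0,\rho)$.

## 3. A bound for every horizon-free protocol

Put $x_t=B_t/(1-s)$. This is the level at which a single test of a working agent's project would produce $B_t$ false approvals.

**Theorem 3.1.** *For every horizon-free protocol and every $T$,*
$$G_T\le\sum_{t=1}^T H(x_t).\tag{1}$$

*Proof.* Let $N_T=G_T-\rho W_T$ and $\Gamma_T=\sum_{t\le T}h(x_t)$. Since $W_T\le T$, it suffices to show $N_T\le\Gamma_T$. We use strong induction on $T$.

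Under $\sigma_T$, let $\bar\alpha_t=\mathbb E\alpha_t$. Let $\nu_t$ be the expected number of true approvals in rounds $1,\dots,t$, minus the expected effort cost in those rounds. Then $\nu_0=0$ and $\nu_T=N_T$. Given the past, round $t$ contributes at most $n(\alpha_t)$ if the agent works and zero if it shirks. By Jensen's inequality,
$$\nu_t-\nu_{t-1}\le h(\bar\alpha_t).\tag{2}$$

An agent with horizon $t\le T$ can follow $\sigma_T$, except that in round $t$ it submits every null project. Given the past, that project is null with probability at least $1-s$. Earlier false approvals only add to the agent's payoff, so
$$\nu_t+(1-s)\bar\alpha_t\le U_t=N_t+(1-s)x_t.\tag{3}$$

We now show $\nu_t\le\Gamma_t$ for $t=1,\dots,T$ in turn. Suppose $\nu_{t-1}\le\Gamma_{t-1}$. If $\bar\alpha_t\le x_t$, then (2) gives $\nu_t\le\Gamma_t$. If $\bar\alpha_t>x_t$, then (3) gives $\nu_t<N_t$. This is impossible for $t=T$. For $t<T$, the induction hypothesis gives $\nu_t<N_t\le\Gamma_t$. Taking $t=T$ completes the proof. $\square$

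The right side of (1) involves agents with different horizons, who may behave quite differently. Inequality (3) is what ties them together.

## 4. The largest safe improvement

### 4.1. Timeouts

A *timeout protocol* has levels $a_t\in(0,1)$ and probabilities $q_t\in[0,1]$. Round $t$ is either *open*, with $\alpha_t=a_t$, or *closed*, with $\alpha_t=0$. If round $t$ is closed or ends in a denial, round $t+1$ is closed with probability $q_t$. In all other cases it is open.

Write $n_t=n(a_t)$, $u_t=u(a_t)$ and $\beta_t=1-F(a_t)$.

**Lemma 4.1.** *Suppose there are numbers $K_t\ge u_t$ such that, for all $t$,*
$$\begin{aligned}n_t&>sa_t,&(1-a_t)q_tu_{t+1}&>a_t,\\ n_t&>s\beta_tq_tK_{t+1},& n_t+(1-s\beta_t)q_tK_{t+1}&\le K_t.\end{aligned}\tag{4}$$
*Then, for every horizon $T$, every best response works in all open rounds. In open rounds before $T$ it submits exactly the good projects. If round $T$ is open, it submits any project.*

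*Proof.* Let $D_t$ be the agent's continuation value when round $t$ is open, minus its value when round $t$ is closed. In an open last round, submitting is strictly optimal. So is working, because $u_T-a_T=n_T-sa_T>0$. Hence $D_T=u_T$.

Suppose $u_{t+1}\le D_{t+1}\le K_{t+1}$. A denial in round $t$ costs $P=q_tD_{t+1}$. Relative to opting out, a null submission gains $a_t-(1-a_t)P<0$. Working and submitting only good projects gains $n_t-s\beta_tP>0$ over shirking. The stated behavior is therefore strictly optimal.

A closed round incurs the cost $P$ for sure, so $D_t=n_t+(1-s\beta_t)P$. This is at most $K_t$ by (4). It is at least $u_t$ because $P>a_t$. Backward induction completes the proof. $\square$

### 4.2. Matching bounds

Let $\Lambda=\eta(1-s)$, and assume $s<\Lambda<sf(0^+)$. Define $\alpha^*\in(0,1)$ by $sf(\alpha^*)=\Lambda$, and put
$$A=\Lambda\alpha^*,\qquad v=sF(\alpha^*)-A,\qquad L^*=\frac{F(\alpha^*)}{\alpha^*f(\alpha^*)}=1+\frac vA .$$
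Assume $0\le\rho\le v$. Since $v<s[F(\alpha^*)-\alpha^*]$, the constant threshold $\alpha^*$ induces effort. It is the best constant threshold, and it earns $Tv$.

Call a horizon-free protocol *safe* if $V_t\ge tv$ for every $t\ge1$. Let $\Delta_T$ be the supremum of $V_T-Tv$ over safe protocols. Set $z_0=0$, and let $z_t$ be the solution in $[\alpha^*,\infty)$ of
$$\Lambda(z_t-z_{t-1})=sF(z_t)-v.\tag{5}$$

**Theorem 4.2.** *Assume $s<\Lambda<sf(0^+)$ and $0\le\rho\le v$. For every $T\ge2$,*
$$\Delta_T\le\Lambda z_{T-1}.$$
*If $\delta:=2L^*z_{T-1}/A\le1/2$, then a safe timeout protocol achieves*
$$V_T-Tv\ge(1-\delta)\Lambda z_{T-1}.$$

*Proof.* The line $v+\Lambda x$ is tangent to $sF$ at $\alpha^*$. Because $\rho\le v$, the line $v-\rho+\Lambda x$ dominates $\max\{n,0\}$, and hence dominates $h$. It follows that $H(\alpha^*)=sF(\alpha^*)$, so $a_\rho\le\alpha^*$ and $H=sF$ on $[\alpha^*,\infty)$.

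The function
$$\phi(x)=\Lambda x-H(x)+v$$
is therefore convex and nonnegative, and it vanishes at $\alpha^*$. On $[\alpha^*,\infty)$ it increases strictly to infinity. Equation (5) reads $\phi(z_t)=\Lambda z_{t-1}$. Thus $z_t$ is well defined, $z_1=\alpha^*$, and the sequence increases.

*Upper bound.* Take any safe protocol. Since $\eta B_t=\Lambda x_t$, Theorem 3.1 gives
$$V_t-tv\le\sum_{i<t}[H(x_i)-v]-\phi(x_t).$$
Suppose $x_i\le z_i$ for all $i<t$. By (5), the sum is at most $\Lambda z_{t-1}=\phi(z_t)$. Safety then forces $\phi(x_t)\le\phi(z_t)$, so $x_t\le z_t$. By induction this holds for all $t$. At $t=T$, the display gives $V_T-Tv\le\Lambda z_{T-1}$.

*Construction.* Start open, and use
$$a_t=\begin{cases}(1-\delta)z_t+\delta\alpha^*,&t<T,\\ \alpha^*,&t\ge T,\end{cases}\qquad q_t=\frac{2a_t}{n_{t+1}}.$$
For all $t$ we have $a_t\le z_{T-1}\le A/4$ and $A\le n(\alpha^*)\le n_t\le1$. So $q_t\le1/2$, and Lemma 4.1 applies with $K_t=2n_t$.

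Round $t+1$ is closed with probability at most $q_t$. The true approvals lost in that round are therefore at most
$$q_t\,sF(a_{t+1})=2a_t\Big(1+\frac{\rho}{n_{t+1}}\Big)\le2z_{T-1}L^*=\delta A.$$
An agent with horizon $t$ obtains false approvals only in round $t$, so $\eta B_t\le\Lambda a_t$. Hence
$$V_t-tv\ge\sum_{i<t}[H(a_i)-v-\delta A]-\phi(a_t).$$

By concavity of $H$ and the identity $H(\alpha^*)-v=A$, the summand is at least $(1-\delta)\Lambda(z_i-z_{i-1})$ for $i<T$. For $i\ge T$ it equals $(1-\delta)A>0$. By convexity, $\phi(a_t)\le(1-\delta)\Lambda z_{t-1}$ for $t<T$, and $\phi(a_t)=0$ for $t\ge T$. So $V_t-tv$ is always nonnegative, and at $t=T$ it is at least $(1-\delta)\Lambda z_{T-1}$. $\square$

The protocol spends all its early gains on raising the threshold. It keeps the principal just above the constant policy at short horizons and collects the accumulated gain at $T$.

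### 4.3. The tail index

**Corollary 4.3.** *Fix $s$, $F$ and $T\ge2$. Let $\eta\to\infty$, with any $\rho=\rho(\eta)\in[0,v]$.*

*(a) Suppose the limit $L$ exists and $1<L<\infty$. Set $\xi_0=0$, and let $\xi_t\ge1$ solve $\xi_t-\xi_{t-1}=L\xi_t^{1/L}-(L-1)$. Then*
$$\sup_{\mathrm{safe}}\frac{V_T}{Tv}\longrightarrow1+\frac{\xi_{T-1}}{(L-1)T}.\tag{6}$$
*As $T\to\infty$, this limit is asymptotic to $((L-1)T)^{1/(L-1)}$. For $L=2$ it equals $1+(T-1)^2/T$.*

*(b) For the one-sided $z$-test with shift $\mu>0$, we have $\Delta_T\sim\Lambda z_{T-1}$.*

*Proof.* In both cases $f(0^+)=\infty$, so $\alpha^*\to0$ and Theorem 4.2 applies for large $\eta$.

(a) Integrating $xf(x)/F(x)\to1/L$ gives $F(\xi x)/F(x)\to\xi^{1/L}$ as $x\to0$. Therefore
$$\phi(\xi\alpha^*)/A\to\xi-L\xi^{1/L}+L-1\qquad(\xi\ge1).$$
These functions are continuous, vanish at 1 and increase strictly to infinity, so their inverses converge locally uniformly. By induction, $z_t/\alpha^*\to\xi_t$. Hence $\delta=O(1/\eta)$. Since $v/A\to L-1$, Theorem 4.2 gives (6).

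The recursion gives $\xi_t-\xi_{t-1}\ge1$, so $\xi_t\to\infty$ and $\xi_{t-1}/\xi_t\to1$. By the mean value theorem, $\xi_t^{1-1/L}-\xi_{t-1}^{1-1/L}\to L-1$. Thus $\xi_t\sim((L-1)t)^{L/(L-1)}$. For $L=2$, the recursion is solved by $\xi_t=t^2$.

(b) Here $f(x)=\exp\{\mu\zeta(x)-\mu^2/2\}$, where $\zeta(x)$ is the upper $x$-quantile of the standard normal. So $\zeta(\alpha^*)\sim\mu^{-1}\log\eta$. Mills' ratio gives $L^*\to1$ and $\zeta(\alpha^*)-\zeta(2\alpha^*)\sim(\log2)/\zeta(\alpha^*)$. Consequently $\kappa:=1-f(2\alpha^*)/f(\alpha^*)$ has order $1/\log\eta$.

Beyond $2\alpha^*$, the slope of $\phi$ is at least $\Lambda\kappa$. So either $z_t\le4\alpha^*$, or $\Lambda z_{t-1}=\phi(z_t)\ge\Lambda\kappa z_t/2$. In both cases $z_t\le4z_{t-1}/\kappa$ for $t\ge2$. Hence $\delta=O((\log\eta)^{T-2}/\eta)\to0$. $\square$

Every index $L>1$ occurs. An exponential statistic whose mean is multiplied by $L$ under the alternative has $F(x)=x^{1/L}$. Its null density is log-concave, so Proposition 3.3 of Anonymous (2026), which asserts $L=1$, needs an additional hypothesis such as an unbounded hazard.

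Two comparisons help to read (6). First, the alternating policy closes each even round after a denial in the preceding round. In the regime of part (a), the argument of Lemma 4.1 shows that the agent works and withholds nulls in odd rounds. Each pair of rounds therefore earns $sF(\alpha^*)+[1-s+sF(\alpha^*)]v$. (This differs from the expression in the original proof, because we count the second round after an opt-out.) At even $T$, the improvement factor tends to
$$1+\frac1{2(L-1)}-\frac s2 .$$
This exceeds 1 exactly when $L<1+1/s$, and it does not grow with $T$. The optimal factor (6) exceeds 1 for every $L\in(1,\infty)$.

Second, the limit in (6) is imposed by the agents with short horizons. If the principal knows that $T=2$, she can use the timeouts above with $a_1=c\alpha^*$ and $a_2=\alpha^*$, for any fixed $c>1$ and large $\eta$. She then earns at least $sF(c\alpha^*)\sim c^{1/L}Lv/(L-1)$, so her improvement factor is unbounded.

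## 5. A lifetime budget of false approvals

Now suppose the principal caps expected false approvals over the whole relationship. For $x>0$, let $g(x)$ be the supremum of $\liminf_{T\to\infty}G_T/T$ over horizon-free protocols with $B_T\le(1-s)x$ for every $T$.

Call $a\in(0,1)$ *enforceable* if $(1-a)u(a)>a$. This is the strict form of inequality (3) in Anonymous (2026). For enforceable $a$, put $\beta=1-F(a)$ and define
$$q_a=\frac{a}{(1-a)u(a)}<1,\qquad Y(q)=\frac{1-q}{1-q+qs\beta},\qquad\bar y(a)=Y(q_a).$$

The level $a_\rho$ is enforceable for all sufficiently small $\rho>0$. Indeed, as $\rho\to0$ we have $a_\rho\to0$ and $u(a_\rho)/a_\rho\to sf(0^+)+1-s>1$.

**Theorem 5.1.** *Suppose that $\rho=0$ or that $a_\rho$ is enforceable. For every $x\in(0,1)$,*
$$H(x)-\frac{x}{1-\max\{x,a_\rho\}}\le g(x)\le H(x).$$
*If $\rho>0$ and $0<x\le\bar y(a_\rho)a_\rho$, then*
$$g(x)=H(x)=\rho+\frac{n(a_\rho)}{a_\rho}\,x.\tag{7}$$

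For illustration, take the $z$-test with shift $2.8$ and $s=1/2$, and let $x=10^{-6}$. With free effort, the long-run power $g(x)/s$ is at most about $0.025$. With $\rho=0.2$ it is about $0.40$.

We prove the theorem from the following construction.

**Proposition 5.2.** *If $a$ is enforceable and $0<y\le\bar y(a)$, then $g(ay)\ge\rho+y\,n(a)$.*

*Proof.* **Step 1: licenses.** Consider timeouts with constant level $a$ and constant $q\in(q_a,1)$. We check Lemma 4.1 with $K=n(a)/(1-q+qs\beta)$.

The first condition in (4) follows from $u(a)>a$, and the second from $q>q_a$. The third is immediate, and the fourth holds with equality. Finally, $qu(a)>a$ gives $n(a)+q(1-s\beta)u(a)>u(a)$, so $K>u(a)$.

If the first round is open with probability $Y(q)$, then so is every round under a best response. As $q$ ranges over $(q_a,1)$, this probability takes every value $y'\in(0,\bar y(a))$. Call the resulting protocol a *$y'$-license*. Over $i\ge1$ rounds, it gives the agent
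$$i\,y'n(a)+(1-s)ay'\tag{8}$$
and produces $(1-s)ay'$ false approvals.

Fix $0<y_0<y_1<\min\{y,2y_0\}$. Put $r=y_0n(a)$ and $b=(y_1-y_0)n(a)/4$, so that $0<4b<r$. It suffices to meet the budget $(1-s)ay$ with $\liminf G_T/T\ge\rho+r$, since $y_0$ can be arbitrarily close to $y$.

A $y_0$-license starting in round 2 is worth
$$U_T^0=r(T-1)+(1-s)ay_0>0\qquad(T\ge2).$$
Let $M_i$ be the value (8) for $y'=y_1$, with $M_0=0$. Then $M_k-M_i\ge(r+4b)(k-i)$ for $0\le i\le k$.

**Step 2: the protocol.** For a large integer $m$, set
$$k=\lceil m^{3/4}\rceil,\qquad d=m^{2/3},\qquad J=m-2k.$$
Define $\hat r$ by $J\hat r+M_k-d=U_m^0+b$. Then $J\hat r=Jr+(r-4b)k+d+O(1)$, so $r\le\hat r=r+o(1)$ for large $m$. Let $\hat\alpha$ solve $n(\hat\alpha)=\hat r$. As $m\to\infty$, it converges to a point of $(0,a)$.

Assign scores to opting out, approval and denial by setting $\psi_o=\hat r-1$ and solving
$$\begin{aligned}\hat\alpha(1+\psi_a)+(1-\hat\alpha)\psi_d&=\psi_o-1,\\F(\hat\alpha)(1+\psi_a)+(1-F(\hat\alpha))\psi_d&=\psi_o+(1+\rho)/s.\end{aligned}\tag{9}$$
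Since $F(\hat\alpha)-\hat\alpha$ stays away from zero, the scores are bounded in absolute value by a constant $C$ independent of $m$.

The protocol is shown in Figure 1. The constant $m_0$ is chosen so that all estimates below hold for every $m\ge m_0$.

> **Testing with advance notice**
>
> Round 1 has level zero. If the agent opts out, it receives the *default*: a $y_0$-license from round 2 onward.
>
> Otherwise, the level stays at zero while its next opt-in decisions spell an integer $m\ge m_0$, in a prefix-free code of length at most $2\log_2m+1$. Without a valid message, the level stays at zero forever. A valid message selects *plan $m$*:
>
> - **Waiting.** The level is zero through round $k$.
> - **Review.** The next $J$ rounds have level $\hat\alpha$. Let $S_i$ be the total score after $i$ of them. If $|S_i|>d$, the agent is expelled, and all later levels are zero.
> - **Exit.** An agent who was not expelled receives a $y_1$-license for the next $k$ rounds with probability $(M_k-d+S_J)/M_k$. Otherwise those rounds have level zero. All levels after round $m$ are zero.
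>
> *Figure 1. The protocol of Proposition 5.2.*

For large $m$, the message fits within the waiting period, and the license probability lies in $[1-2d/M_k,1]\subset[0,1]$.

**Step 3: the value of plan $m$.** Call a review round *faithful* if the agent works and submits exactly when its project is good. By (9), faithful play has expected payoff plus score equal to $\hat r$. Its expected payoff alone is also $\hat r$, so its score has mean zero. Shirking, submitting a null and withholding a good project each lower the expected sum by at least 1.

Define
$$w_i=(J-i)\hat r+M_k-d+S_i,\qquad\text{so that}\quad w_0=U_m^0+b .$$
The cumulative review payoff, plus $w_i$, plus the number of unfaithful rounds, is a supermartingale. Let $\tau$ be the number of review rounds played before expulsion, the agent's horizon or the end of the review. Let $Z$ count the unfaithful ones. Let $Q$ be the agent's optimal expected payoff after that point, given the history. By optional stopping, any strategy that selects plan $m$ and has horizon $T>k$ earns at most
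$$U_m^0+b-\mathbb EZ-\mathbb E[w_\tau-Q].\tag{10}$$
Since $|S_\tau|\le d+C$ and $d=o(k)$, we also have
$$w_\tau\ge(J-\tau)r+(r+4b)k-2d-C\ge r(m-k-\tau)+\max\{2b,1\}.\tag{11}$$

*Suppose $T\ge m$.* If the agent is not expelled, then $Q=w_J$. If it is expelled, then $Q=0$ and $w_\tau\ge1$. So its payoff is at most
$$U_m^0+b-\mathbb EZ-\Pr(\text{expelled}).\tag{12}$$
Under faithful play, Hoeffding's inequality and a union bound show that expulsion has probability at most $2m\exp\{-d^2/(2C^2m)\}$. Also $w_\tau=O(m)$, and the supermartingale is a martingale. Faithful play followed by optimal use of the license therefore earns at least $U_m^0+b-\varepsilon_m$, where $\varepsilon_m\to0$.

*Suppose $k<T<m$.* We claim that
$$w_\tau-Q\ge r(m-T)+2b.$$
If the agent is expelled or its horizon ends before the review is complete, then $Q=0$ and $\tau\le T-k$, so (11) applies. Otherwise,
$$w_\tau-Q=\frac{w_J}{M_k}\big(M_k-M_{T-m+k}\big)\ge\Big(1-\frac{2d}{M_k}\Big)(r+4b)(m-T)\ge(r+2b)(m-T).$$
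This proves the claim. By (10), the plan pays at most $U_T^0-b$.

*Suppose $2\le T\le k$.* Then the plan pays at most $0<U_T^0$.

**Step 4: best responses.** Take $m_0$ so large that $\varepsilon_m<\min\{b,(1-s)a(y-y_1)\}$ for all $m\ge m_0$.

For $T=1$ there are no approvals. For $2\le T<m_0$, every plan and every invalid message pays strictly less than the default. Hence $B_T=(1-s)ay_0$.

For $T\ge m_0$, plan $T$ pays at least $U_T^0+b-\varepsilon_T>U_T^0$. Plans $m>T$ and invalid messages pay less than $U_T^0$. Plans $m<T$ pay at most $U_T^0+b-r<U_T^0$. So every best response selects plan $T$, and (12) gives
$$\mathbb EZ+\Pr(\text{expelled})\le\varepsilon_T.$$
False approvals arise only in unfaithful review rounds and in the license. Thus
$$B_T\le\varepsilon_T+(1-s)ay_1\le(1-s)ay.$$
In each review round, the conditional probability of a true approval is at least $sF(\hat\alpha)$ minus that of unfaithful play. Therefore
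$$G_T\ge sF(\hat\alpha)\,\mathbb E\tau-\mathbb EZ\ge(\rho+r)J(1-\varepsilon_T)-\varepsilon_T .$$
Since $J/T\to1$, the proposition follows. $\square$

*Proof of Theorem 5.1.* The upper bound is Theorem 3.1. Proposition 5.2 with $a=a_\rho$ and $y=x/a_\rho$ gives (7). Since $g$ is nondecreasing, it follows that $g(x)\ge\rho$ for all $x>0$. This is also trivially true when $\rho=0$.

For enforceable $a$, we have $1-Y(q)\le q$, and so
$$(1-\bar y(a))\,n(a)\le q_an(a)\le\frac a{1-a}.\tag{13}$$
There are three cases.

- If $x<a_\rho$, apply the proposition with $a=a_\rho$ and $y=\bar y(a_\rho)x/a_\rho$. By (13) and monotonicity, $g(x)\ge H(x)-x/(1-a_\rho)$.
- If $x\ge a_\rho$ is enforceable, apply it with $a=x$ and $y=\bar y(x)$. This gives $g(x)\ge H(x)-x/(1-x)$.
- If $x\ge a_\rho$ is not enforceable, then $H(x)-\rho=n(x)\le u(x)\le x/(1-x)$. The bound $g(x)\ge\rho$ suffices. $\square$

## 6. Discussion

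Both constructions meet the same constraint. The agent's rent can grow with its horizon only as fast as the tolerated false approvals allow. Safe protocols must therefore raise the threshold gradually. With costly effort, the principal can also approve many projects that carry no rent, provided the agent first gives up some testing time as a bond.

The results have limits. They assume an informed agent, free submission and no discounting, and the constructions use public randomization. Theorem 4.2 optimizes one target horizon at a time. The protocol of Figure 1 is asymptotic and may need very long horizons. Outside the range of (7), we bound $g$ only to within the gap in Theorem 5.1, and its exact value remains open.

## Impact Statement

This is a theoretical study. Its guarantees assume a best-responding agent and a known power curve, and they are not error guarantees against arbitrary behavior. Timeouts also delay good projects, a cost that any practical use would need to weigh.
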